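# HOW MANY CALIBRATION LEVELS DOES DOMAIN ADAPTATION NEED? MINIMAX RATES UNDER AN UNKNOWN NOISY SENSOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sparse target calibration, a predictor is adapted with target data from $k$ label levels and then used at every level. We determine how accurate it can be when the target sensor is an arbitrary unknown label-independent channel that preserves a $d$-dimensional latent variable up to noise of size $\tau$. The optimal excess mean absolute error has order $\tau^{2m(k)}$, where $m(k)$ is the first order at which the derivatives of the source likelihood span more than $k$ dimensions. For exponential families and $k>d$, this is the exact minimax rate, and it is attained by interpolating the logits of a $k$-class classifier. For general analytic families and generic levels, the rate is exact in probability when $k\ge d+2$, and at most $d$ further levels attain it in expectation. For scalar exponential families we also find the exact leading constant of every calibration design. In a Gaussian limit, Gauss–Lobatto levels are optimal, while the design with the best coverage is worse by a factor exponential in $k$.

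## 1 INTRODUCTION

A model that predicts fault severity often has to be moved to a new sensor. Each severity level at which that sensor is calibrated requires a separate physical experiment. The practical questions are how many levels to measure, where to put them, and what accuracy to expect at the others.

Anonymous (2027) formalized this setting as *sparse target calibration*. Assuming Lipschitz dependence on the label, they bound the target risk using a coverage term $\rho(\mathcal A)$, the mean distance from a label to the calibration set $\mathcal A$. On a label interval this term is at least of order $1/k$, however good the sensor is. Their lower bound concerns the estimation of unseen distributions, so the best achievable prediction risk is left open.

Their model lets the shift vary with the label. A change of sensor has more structure, because the sensor responds to the physical signal and has no separate access to the label. The same unknown channel therefore acts at every level. We solve the calibration problem in this model, with no parametric or smoothness assumption on the channel.

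Our results are as follows.

- **The number of levels.** A sequence $h(j)$, computed from the source alone, gives the number of levels needed for excess risk $O(\tau^{2j+2})$. The count is exact for exponential families and exact up to an additive $d+1$ for generic designs in general analytic families. Unlimited unlabeled target data improve the exponent in our lower bound by no more than one extra level does.
- **Optimal procedures.** The rates are attained by post-processing a classifier of the calibration levels. Neither the channel nor $\tau$ has to be estimated.
- **The placement of levels.** For a scalar exponential family we compute the minimax risk up to a factor $1+o(1)$. It depends on the design through a product over the calibration levels, rather than through the nearest level.

## 2 RELATED WORK

**Identifying a domain map.** Shrestha & Fu (2024) identify a deterministic invertible map by matching several conditional distributions. Botvinick-Greenhouse & Yang (2026) prove that $2d+2$ generic densities determine a diffeomorphism. Shrestha et al. (2026) use Jacobian sparsity and a paired anchor. In time-contrastive learning, classifier logits recover exponential-family statistics up to an affine map (Hyvärinen & Morioka, 2016). The noiseless case of our Section 5 is essentially their observation. Khemakhem et al. (2020) allow additive noise with a fixed law. When the noise is unknown and signal-dependent, exact identification from finitely many levels fails. We determine the resulting loss in prediction.

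**Small noise and interpolation.** Our target experiment is a garbling of the source experiment in the sense of Blackwell (1953). Small-noise expansions are standard for measurement error (Chesher, 1991), and moment matching is standard in mixture lower bounds (Wu & Yang, 2020). Particle physicists estimate likelihood ratios with classifiers (Cranmer et al., 2015) and fit polynomial logits across simulation settings (Fischer et al., 2023). Logit interpolation is thus an existing technique. Our contribution is to identify the right interpolation space and prove minimax optimality.

**Sampling and design.** Sontag (2002) showed that a dimension count determines how many generic experiments identify an analytic model. We combine his argument with resolution of singularities to obtain uniform norming inequalities of the kind studied by Brudnyi & Yomdin (2013). The midpoint rule in Section 6 is the central algorithm of optimal recovery (Micchelli & Rivlin, 1977). Gauss–Lobatto points are classically optimal for a different criterion, the maximal variance in polynomial regression (Guest, 1958).

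## 3 PROBLEM FORMULATION

The label $C$ has a continuous positive density $\pi$ on a compact interval $\mathcal C$. We use an interval in place of a finite label grid so that $k$ can be arbitrary. For a function $g$ on $\mathcal C$, write $\langle g\rangle=\int g\pi\,dc$. If $g>0$, let $\operatorname{med}g$ be the median of the density $g\pi/\langle g\rangle$.

**Source.** Given $C=c$, the latent variable $Z\in\mathcal Z\subseteq\mathbb R^d$ has the known law
$$P^c(dz)=p(c,z)\mu(z)\,dz,$$
where $\mu$ is continuous and positive. Put $p_z=p(\cdot,z)$. The best source predictor for mean absolute error (MAE) is $H(z)=\operatorname{med}p_z$. We consider two classes of sources.

**Assumption A (Analytic family).** The set $\mathcal Z$ is compact and convex with nonempty interior. The function $p$ is positive and real analytic near $\mathcal C\times\mathcal Z$. The map $z\mapsto p_z/\langle p_z\rangle$ is injective with injective derivative, and $H$ is not constant.

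The injectivity condition says that the latent variable has no redundant coordinates.

**Assumption B (Exponential family).** We have $\mathcal Z=\mathbb R^d$ and $p(c,z)=\exp(\theta(c)\cdot z-\psi(c))$. The curve $\theta$ is analytic near $\mathcal C$. On $\mathcal C$ it is injective, has nonzero derivative, and lies in no affine hyperplane. Also, $\int e^{s|z|}\mu(z)\,dz<\infty$ for all $s$.

Gaussian latent variables with fixed covariance and such a mean curve satisfy Assumption B.

**Target.** The target measurement is $X\sim K(\cdot\mid Z)$, where $K$ is an unknown Markov kernel into an uncountable standard Borel space, such as $\mathbb R^n$. Let $Q^c$ be the law of $X$ given $C=c$, and let $Q$ be its marginal law. The class $\mathfrak K(\tau)$ contains the channels for which some Borel map $T$ satisfies
$$\mathbb E\exp\big(|Z-T(X)|/\tau\big)\le e. \tag{1}$$
The subclass $\mathfrak K_b(\tau)$ requires $|Z-T(X)|\le\tau$ almost surely, and $\mathfrak K(0)=\mathfrak K_b(0)$. The adapter $T$ is unknown. For example, $X$ may be any injective Borel function of $Z+\xi$, where $\xi$ is Gaussian, Laplace or bounded noise of size $O(\tau)$ whose law may depend on $Z$.

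**Risk.** A design is a set $\mathcal A\subset\mathcal C$ of $k$ levels. A learner knows the source and $(Q^a)_{a\in\mathcal A}$, and returns a predictor $f$. Its conditional excess MAE is
$$\mathcal E_f(x)=\mathbb E[\,|f(x)-C|\mid X=x]-\min_t\mathbb E[\,|t-C|\mid X=x].$$
The benchmark is therefore the best predictor with target data at *all* levels. The minimax excess risk is
$$\mathcal M(\mathcal A,\tau)=\inf_{\text{learners}}\ \sup_{K\in\mathfrak K(\tau)}\mathbb E\,\mathcal E_f(X).$$
Define $\mathcal M_b\le\mathcal M$ in the same way using $\mathfrak K_b(\tau)$.

"Almost every design" refers to Lebesgue measure on $\mathcal C^k$. Implied constants may depend on the source and the design, but never on $K$ or $\tau$.

## 4 MINIMAX RATES FOR SPARSE CALIBRATION

We first define the quantity that governs the rate. We then give a lower bound and a procedure that matches it.

### 4.1 Osculating Dimensions of the Source

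Define spaces of functions on $\mathcal C$, and their largest dimensions, by
$$V_j(z)=\operatorname{span}\{\partial_z^\alpha p_z:|\alpha|\le j\},\qquad h(j)=\max_z\dim V_j(z).$$
These are the osculating spaces of the likelihood family. They do not depend on how $P^c$ is factored into $p$ and $\mu$. Under either assumption, $h(0)=1$, $h(1)=d+1$ and $h(j)\le\binom{d+j}{d}$. Set
$$m(k)=\min\{j:h(j)>k\}. \tag{2}$$
For convenience we take $h$ to be unbounded, which is automatic under Assumption B. If the minimum in Eq. (2) does not exist, the corresponding upper bound below holds with every finite exponent, by the same proof.

### 4.2 What $k$ Levels Cannot Reveal

**Theorem 1 (Lower bound).** *Under Assumption A, for almost every design with $k$ levels there is $b>0$ such that, for all sufficiently small $\tau$,*
$$\mathcal M_b(\mathcal A,\tau)\ge b\,\tau^{2m(k)}.$$
*Moreover, for every learner some channel in $\mathfrak K_b(\tau)$ gives $\mathbb P(\mathcal E_f(X)\ge b\tau^{2m(k)})\ge b$. If the learner also knows the unlabeled law $Q$, both claims hold with $m(k+1)$ in place of $m(k)$. Finally, if $k\le d$, then $\mathcal M_b(\mathcal A,0)>0$.*

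Appendix B contains the proof. When $k<h(m)$, some combination of likelihood derivatives of order at most $m$ vanishes on $\mathcal A$ and still moves the posterior median. We turn this combination into two noisy sensors with exactly the same calibration distributions.

### 4.3 A Matching Upper Bound

Our procedures use the target data only through
$$\eta_a(x)=\frac{dQ^a}{d\sum_{a'\in\mathcal A}Q^{a'}}(x),\qquad a\in\mathcal A.$$
These are the class probabilities for deciding which calibration level produced $x$. We allow any estimate $\hat\eta$ with values in the probability simplex, and put $\varepsilon^2=\mathbb E|\hat\eta(X)-\eta(X)|^2$. Exact knowledge of the $Q^a$ gives $\varepsilon=0$.

Under Assumption A, absorb a factor into $\mu$ so that $\langle p_z\rangle=1$. Write $p_\nu=\int p_z\,\nu(dz)$ and $\eta[g]=(g(a)/\sum_{a'}g(a'))_{a\in\mathcal A}$. For a test point $x$, minimize over points $\zeta\in\mathcal Z$ and probability measures $\nu$ on $\mathcal Z$:
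$$(\hat\zeta,\hat\nu)\in\arg\min_{\zeta,\nu}\Big\{\int|z-\zeta|^m\,\nu(dz)+\big|\eta[p_\nu]-\hat\eta(x)\big|\Big\},\qquad \hat f(x)=\operatorname{med}p_{\hat\nu}. \tag{3}$$
This selects a concentrated latent distribution that explains the classifier output. The objective is continuous on a compact set, so a measurable minimizer exists.

**Theorem 2 (Upper bound).** *Under Assumption A, the following hold for almost every design, uniformly over $\tau\ge0$, $K\in\mathfrak K(\tau)$ and $\hat\eta$.*

*(a) Let $k\ge d+2$ and $m=m(k)$. For every $\delta>0$ there is $L<\infty$ such that*
$$\mathbb P\big(\mathcal E_{\hat f}(X)>L(\tau^{2m}+\varepsilon^2)\big)\le\delta.$$

*(b) Let $k\ge2d+2$ and $m=m(k-d)$. Then*
$$\mathbb E\,\mathcal E_{\hat f}(X)\lesssim\tau^{2m}+\varepsilon^2.$$

See Appendix C for the proof. Part (a) matches Theorem 1. For expected risk and $j\ge1$, the number of generic levels needed to reach $O(\tau^{2j+2})$ lies between $h(j)$ and $\max\{h(j)+d,\,2d+2\}$.

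Under Assumption A, the density ratios $dQ^a/dQ$ are bounded above and below. Hence $\varepsilon^2$ is comparable to the classifier's excess Brier score on the calibration data. Any finite-sample guarantee for that $k$-class problem gives a guarantee over the whole label interval.

## 5 LOGIT INTERPOLATION: EXACT RATES FOR EXPONENTIAL FAMILIES

Under Assumption B, the gap of $d$ levels disappears and we can treat every design. Let
$$W_j=\{\omega\circ\theta:\ \omega\text{ is a polynomial of degree at most }j\}.$$
Then $V_j(z)=p_zW_j$, so $h(j)=\dim W_j$ is the affine Hilbert function of the curve $\theta(\mathcal C)$.

Define the *order* $m(\mathcal A)$ of a design as the least $j$ for which a nonzero element of $W_j$ vanishes on $\mathcal A$. Counting dimensions gives $m(\mathcal A)\le m(k)$. Equality holds for almost every design, because an evaluation determinant of independent analytic functions vanishes only on a null set.

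Let $m=m(\mathcal A)$. Restriction to $\mathcal A$ is injective on $W_{m-1}$. Least squares therefore gives continuous weights $w_a$ with $\sum_aw_a(c)F(a)=F(c)$ for all $F\in W_{m-1}$. Define
$$\log\hat q_x(c)=\sum_{a\in\mathcal A}w_a(c)\big[\log\hat\eta_a(x)+\psi(a)\big]-\psi(c),\qquad\hat f(x)=\operatorname{med}\hat q_x. \tag{4}$$
This is a fixed affine layer on the classifier's logits, followed by a median.

**Theorem 3 (Exact minimax rate).** *Under Assumption B, let $\mathcal A$ be any design and $m=m(\mathcal A)$. If $m=1$, then $\mathcal M_b(\mathcal A,0)>0$. If $m\ge2$, then as $\tau\to0$,*
$$\mathcal M_b(\mathcal A,\tau)\asymp\mathcal M(\mathcal A,\tau)\asymp\tau^{2m},$$
*and the predictor in Eq. (4) satisfies*
$$\mathbb E\,\mathcal E_{\hat f}(X)\lesssim\tau^{2m}+\Big(\mathbb E\max_a|\log\hat\eta_a(X)-\log\eta_a(X)|^4\Big)^{1/2}.$$
*For every $k\ge d+1$, even when the design may depend on $\tau$,*
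$$\inf_{|\mathcal A|=k}\mathcal M(\mathcal A,\tau)\asymp\tau^{2m(k)}.$$

We prove this in Appendix D. Table 1 lists three cases. The second is the synthetic Gaussian source of Anonymous (2027), with continuous severity and a fixed operating variable.

Table 1: Optimal excess MAE with $k$ calibration levels.

| Curve $\theta$ | $h(j)$ | Fewest levels for vanishing excess | Optimal excess MAE |
|---|---|---|---|
| Scalar | $j+1$ | $2$ | $\tau^{2k}$ |
| Planar parabola | $2j+1$ | $3$ | $\tau^{2\lceil k/2\rceil}$ |
| Curve in $\mathbb R^d$ satisfying no polynomial identity | $\binom{d+j}{d}$ | $d+1$ | $\tau^{2m(k)}$, with $m(k)\sim(d!\,k)^{1/d}$ |

## 6 OPTIMAL PLACEMENT OF CALIBRATION LEVELS

Suppose Assumption B holds with $d=1$. Every design then has order $k$, so placement affects only the leading constant.

Let $\kappa_j$ denote the $j$th cumulant. Taking the maximum over probability measures $\chi,\chi'$ on $[-1,1]$, define
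$$\gamma_k=\tfrac12\max\{\kappa_k(\chi)-\kappa_k(\chi'):\ \kappa_j(\chi)=\kappa_j(\chi')\text{ for }2\le j<k\}.$$
For example, $\gamma_2=1/2$. Perturbing the uniform density by the Legendre polynomial of degree $k$ shows that $\gamma_k>0$. Put
$$\Omega(c)=\prod_{a\in\mathcal A}\big(\theta(c)-\theta(a)\big),\qquad 
J(\mathcal A)=\mathbb E\left[\frac{\big(\mathbb E[\operatorname{sign}(C-H(Z))\,\Omega(C)\mid Z]\big)^2}{4\,\pi(H(Z)\mid Z)}\right],$$
where $\pi(\cdot\mid z)$ is the source posterior density. Computing $J$ requires no target data.

**Theorem 4 (Exact leading constant).** *Under Assumption B with $d=1$, every design with $k\ge2$ levels satisfies $0<J(\mathcal A)<\infty$ and*
$$\lim_{\tau\to0}\frac{\mathcal M_b(\mathcal A,\tau)}{\tau^{2k}}=\Big(\frac{\gamma_k}{k!}\Big)^2J(\mathcal A).$$

The constant is attained by a robust rule that uses $\tau$. It predicts the midpoint of the range of posterior medians consistent with $\eta(x)$.

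**Corollary 1 (Gauss–Lobatto calibration).** *Let $C$ be uniform on $[-1,1]$ and $Z\mid C=c\sim\mathcal N(c,\sigma^2)$. Fix $k\ge2$, put $\omega_{\mathcal A}(c)=\prod_a(c-a)$, and let $n_0$ be the standard normal density at zero. Uniformly over designs,*
$$\lim_{\sigma\to0}\sigma^{4k-3}J(\mathcal A)=\frac{n_0}2\int_{-1}^1\omega_{\mathcal A}'(c)^2\,dc.$$
*The limit is minimized by the zeros of $(1-c^2)\mathsf P_{k-1}'(c)$, where $\mathsf P_{k-1}$ is the Legendre polynomial. For the design that minimizes $\rho(\mathcal A)=\mathbb E\min_a|C-a|$, the limit exceeds this minimum by a factor of at least $(4/e)^{2k}/(32k)$.*

Both results are proved in Appendix E.

## 7 CONCLUSION

When the domain shift is a change of sensor, the value of $k$ calibration levels is set by the osculating dimensions of the source. For a scalar exponential family, each level beyond the second raises the exponent of $\tau$ by two, and coverage can be a poor guide to placement.

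The results have limits. The source is known and the channel is label-independent, so they do not contradict the coverage lower bound for label-dependent shifts. The rates are for fixed $k$ and small $\tau$, and the constants grow when source levels overlap little. In Corollary 1, for instance, the relevant small parameter is $\tau/\sigma^2$. For general analytic sources, we leave open the case $k=d+1$ and the gap of $d$ levels in expected risk.

## REFERENCES

Anonymous. Condition coverage in sparse target calibration for domain adaptation. Submitted to *ICLR*, 2027.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

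A. Brudnyi and Y. Yomdin. Norming sets and related Remez-type inequalities. arXiv:1312.6050, 2013.

A. Chesher. The effect of measurement error. *Biometrika*, 78:451–462, 1991.

K. Cranmer, J. Pavez, and G. Louppe. Approximating likelihood ratios with calibrated discriminative classifiers. arXiv:1506.02169, 2015.

L. Fischer, R. Naab, and A. Trettin. Treating detector systematics via a likelihood free inference method. arXiv:2305.02257, 2023.

P. G. Guest. The spacing of observations in polynomial regression. *Annals of Mathematical Statistics*, 29:294–299, 1958.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. In *NeurIPS*, 2016.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *AISTATS*, 2020.

C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

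S. Shrestha and X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. In *ICLR*, 2024.

S. Shrestha, S. Timilsina, H.-S. Nguyen, and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007, 2020.

---

In the appendices, $\|g\|$ is the supremum norm on $\mathcal C$ and $\|g\|_{\mathcal A}=\max_{a\in\mathcal A}|g(a)|$. The letter $b$ denotes a positive constant that may change between occurrences.

## A POSTERIOR MEDIANS AND EXCESS RISK

Define the linear functional $\ell_t(g)=\int\operatorname{sign}(c-t)\,g\pi\,dc$. For positive continuous $g$, define
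$$r(g,t)=\int\big(|c-t|-|c-\operatorname{med}g|\big)g\pi\,dc.$$

**Lemma 1 (Median perturbation).** *For $t\in\mathcal C$,*
$$\ell_t(g)=2\int_t^{\operatorname{med}g}g\pi\,dc,\qquad r(g,t)=2\int_{\operatorname{med}g}^t(t-c)\,g\pi\,dc.$$
*Consequently, with $g_*=\min g\pi$,*
$$g_*(t-\operatorname{med}g)^2\le r(g,t)\le\ell_t(g)^2/(2g_*).$$
*If $t=\operatorname{med}\tilde g$, then $|\ell_t(g)|\le\langle|g-\tilde g|\rangle$.*

*Proof.* Both functions vanish at $t=\operatorname{med}g$, and $\partial_t\ell_t(g)=-2g(t)\pi(t)$ and $\partial_tr=-\ell_t(g)$. This gives the identities and the lower bound. The upper bound follows from $r\le|t-\operatorname{med}g|\,|\ell_t(g)|$ and $|\ell_t(g)|\ge2g_*|t-\operatorname{med}g|$. For the last claim, use $\ell_t(\tilde g)=0$. □

Let $D(z)=p_z(H(z))\pi(H(z))$. By the implicit function theorem, $H$ is $C^1$ and
$$\partial_vH(z)=\ell_{H(z)}(\partial_vp_z)/(2D(z)). \tag{5}$$

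Since $C\to Z\to X$ is a Markov chain, the target posterior density is $q_x\pi$, where
$$q_x=\mathbb E\big[p_Z/\langle p_Z\rangle\mid X=x\big].$$
Also $Q^c(dx)=q_x(c)\,Q(dx)$. Hence $\eta(x)=\eta[q_x]$ and $\mathcal E_f(x)=r(q_x,f(x))$. We may take predictions to lie in $\mathcal C$, since projection onto $\mathcal C$ reduces the loss.

## B PROOF OF THE LOWER BOUND

We first construct indistinguishable channels from pairs of latent measures. We then obtain such pairs from likelihood derivatives. Lemmas 2 and 3 hold under either assumption.

**Lemma 2 (Swapping two readings).** *Let $U\subset\mathbb R^d$ be a ball. For $y\in U$, let $\nu_y^+$ and $\nu_y^-$ be finite nonzero measures on $\mathcal Z$, each supported in a closed ball of radius $\tau$. Suppose the measures and centers are measurable in $y$, and put $g_y^\pm=\int p_z\,\nu_y^\pm(dz)$. Assume that*

1. *$\int_U(\nu_y^++\nu_y^-)\,dy\le\mu(z)\,dz$ as measures;*
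2. *$g_y^+=g_y^-$ on $\mathcal A$.*

*Then*
$$\mathcal M_b(\mathcal A,\tau)\ge\int_U\min_t\big[r(g_y^+,t)+r(g_y^-,t)\big]\,dy. \tag{6}$$
*If also $g_y^\pm\asymp1$ and the two medians differ by at least $\delta$ throughout $U$, then $\mathcal M_b\ge b\delta^2$. In that case, for every learner some channel in $\mathfrak K_b(\tau)$ gives $\mathbb P(\mathcal E_f(X)\ge b\delta^2)\ge b$. If $\langle g_y^+\rangle=\langle g_y^-\rangle$, all conclusions extend to learners that know $Q$.*

*Proof.* Embed the disjoint union $(U\times\{\pm\})\sqcup\mathcal Z$ in the measurement space. For each sign $\iota$, define a measure on pairs $(z,x)$ as follows. On readings $x=(y,s)$, it is $\nu_y^{\iota s}(dz)\,dy$. The part of $\mu(z)dz$ left over in condition 1 is placed on $x=z$. The first marginal is $\mu(z)dz$, so disintegration gives a channel $K_\iota$. It lies in $\mathfrak K_b(\tau)$: decode $(y,s)$ to the center of the corresponding ball, and $z$ to itself.

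Under $K_\iota$, the law $Q^c$ has density $g_y^{\iota s}(c)$ at $(y,s)$, and its remaining part does not depend on $\iota$. By condition 2, the learner sees the same data under both channels and returns the same $f$. Its excess risk, averaged over $\iota$, is at least
$$\frac12\sum_s\int_U\big[r(g_y^+,f(y,s))+r(g_y^-,f(y,s))\big]\,dy.$$
This gives Eq. (6).

If the medians differ by $\delta$, then $f(y,s)$ is at distance at least $\delta/2$ from one of them. By Lemma 1, every $(y,s)$ has conditional excess at least $b\delta^2$ under one of the two channels. Averaging over $\iota$ gives the probability bound. Finally, $Q$ has density $\langle g_y^{\iota s}\rangle$ at $(y,s)$, which gives the last claim. □

Fix a smooth probability density $\varphi$ supported in the unit ball, and let $\varphi_\tau=\tau^{-d}\varphi(\cdot/\tau)$. Integration by parts gives
$$p^\alpha_{y,\tau}:=\int p_{y+\xi}\,(-\partial)^\alpha\varphi_\tau(\xi)\,d\xi=\int(\partial^\alpha p)_{y+\xi}\,\varphi_\tau(\xi)\,d\xi=\partial^\alpha p_y+O(\tau),$$
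locally uniformly in $y$.

**Lemma 3 (Invisible perturbations).** *Fix $m\ge1$, $L<\infty$ and a closed ball $U$ in the interior of $\mathcal Z$. There are $b,\tau_0>0$, independent of $\mathcal A$, with the following property for $\tau\le\tau_0$. Suppose that for each $y\in U$,*
$$F_y=\sum_{|\alpha|\le m}\beta_\alpha(y)\,p^\alpha_{y,\tau}$$
*vanishes on $\mathcal A$ and satisfies $|\ell_{H(y)}(F_y)|\ge1/L$, where the $\beta_\alpha$ are measurable and bounded by $L$. Then Lemma 2 applies with $g_y^\pm\asymp1$ and $\delta=b\tau^m$. If $\langle F_y\rangle=0$, its last condition also holds.*

*Proof.* Let $u_\tau$ be the uniform density on the ball of radius $\tau$. Give $\nu_y^\pm$ the density
$$b_1\Big[u_\tau(z-y)\pm b_2\tau^m\sum_\alpha\beta_\alpha(y)(-\partial)^\alpha\varphi_\tau(z-y)\Big].$$
For $\tau\le1$ and $|\alpha|\le m$, we have $\tau^m|\partial^\alpha\varphi_\tau|\lesssim u_\tau$. A small constant $b_2$ therefore makes both densities nonnegative. Their sum, integrated over $y$, is at most $2b_1$ and is supported near $U$. A small constant $b_1$ gives condition 1.

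We have $g_y^\pm=b_1(\bar g_y\pm b_2\tau^mF_y)$ with $\bar g_y=p_y+O(\tau)$. This gives condition 2 and $g_y^\pm\asymp1$. Let $t=\operatorname{med}\bar g_y=H(y)+O(\tau)$. For small $\tau$,
$$|\ell_t(F_y)|\ge1/(2L),\qquad\ell_t(g_y^\pm)=\pm b_1b_2\tau^m\ell_t(F_y).$$
By Lemma 1, the two medians lie on opposite sides of $t$, at distance at least $b\tau^m$. □

*Proof of Theorem 1.* Let $m=m(k)$. By analyticity of Gram determinants, $\dim V_m(z)=h(m)$ on a dense open subset of $\mathcal Z$. Choose an interior point $y_0$ of this set with $\nabla H(y_0)\ne0$. By Eq. (5), the functional $\ell=\ell_{H(y_0)}$ is nonzero on $V_1(y_0)\subseteq V_m(y_0)$.

The kernel of $\ell$ in $V_m(y_0)$ has dimension $h(m)-1\ge k$. Choose $k$ independent functions in this kernel. Their evaluation determinant is analytic and not identically zero, so it is nonzero for almost every design. For such a design, the map $F\mapsto(F|_{\mathcal A},\ell(F))$ sends $V_m(y_0)$ onto $\mathbb R^{k+1}$.

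The matrix with columns $(p^\alpha_{y,\tau}|_{\mathcal A},\ell_{H(y)}(p^\alpha_{y,\tau}))$ therefore has a bounded continuous right inverse for $y$ near $y_0$ and small $\tau$. Apply this inverse to $(0,\dots,0,1)$. The resulting coefficients satisfy Lemma 3, which proves the first two claims.

For unlabeled data, take $m=m(k+1)$ and add the functional $\langle\cdot\rangle$. It is independent of $\ell$ on $V_m(y_0)$, because $\ell(p_{y_0})=0<\langle p_{y_0}\rangle$. The joint kernel has dimension $h(m)-2\ge k$, and the same argument gives $F_y$ with $\langle F_y\rangle=0$.

Finally, let $k\le d$, so that $m(k)=1$. By Eq. (5), the surjectivity above says that $(s,z)\mapsto(sp_z|_{\mathcal A},H(z))$ is a submersion at $(1,y_0)$. Hence $z\mapsto(\eta[p_z],H(z))$ is a submersion at $y_0$ into the product of the simplex and $\mathbb R$. Extend it to local $C^1$ coordinates, and translate the $H$ coordinate by a small $\delta>0$. This gives a diffeomorphism $S$ defined near a small closed ball $U$, with
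$$H(S(y))=H(y)+\delta,\qquad p_y=s(y)\,p_{S(y)}\ \text{ on }\mathcal A,$$
where $s$ is continuous and positive. Apply Lemma 2 with $\tau=0$, taking point masses of weight $b$ at $y$ and weight $b\,s(y)$ at $S(y)$. Condition 1 holds for small $b$, because $S^{-1}$ has bounded Jacobian. □

## C PROOF OF THE UPPER BOUND

The first step shows that generic levels control an analytic family uniformly, including near parameters where the family degenerates.

**Lemma 4 (Generic norming).** *Let $M$ be a real analytic manifold of dimension $n$, let $M_0\subset M$ be compact, and let $I\supset\mathcal C$ be an open interval. Suppose $F:I\times M\to\mathbb R$ is analytic and $k\ge n+1$. For almost every design there is $\Lambda<\infty$ such that*
$$\|F(\cdot,w)\|\le\Lambda\|F(\cdot,w)\|_{\mathcal A}\qquad\text{for all }w\in M_0.$$

*Proof.* The function $N(w)=\int_{\mathcal C}F(c,w)^2dc$ is analytic. Discard the components of $M$ on which it vanishes identically. We use Hironaka's theorem in the following form (Bierstone & Milman, 1988, Section 4). There is a proper surjective analytic map $\Phi$ from an $n$-dimensional analytic manifold onto $M$ such that, in suitable local coordinates $u$ around any point, $N\circ\Phi$ is a monomial times a nonvanishing analytic function.

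Cover the compact set $\Phi^{-1}(M_0)$ by finitely many closed cubes, each inside an open coordinate cube of this kind. It suffices to treat one cube.

If $u_i$ occurs in the monomial, then $F(c,\Phi(u))$ vanishes on $\{u_i=0\}$ for all $c\in I$. Its quotient by $u_i$ is therefore analytic, with squared $L^2(\mathcal C)$ norm $N(\Phi(u))/u_i^2$. Repeating this division gives
$$F(c,\Phi(u))=u^\beta G(c,u),$$
where $G$ is analytic and $G(\cdot,u)\not\equiv0$ for every $u$.

We now follow Sontag's dimension count. Suppose $G(a_i,u)=0$ for $i=1,\dots,k$. Each zero has a finite order $j_i\ge1$, so
$$\partial_c^{j_i-1}G(a_i,u)=0\ne\partial_c^{j_i}G(a_i,u).$$
For fixed $(j_i)$, the implicit function theorem shows that these conditions define an $n$-dimensional manifold of tuples $(a_1,\dots,a_k,u)$. Its projection to $I^k$ is null, since $n<k$. There are countably many choices of $(j_i)$.

For almost every design, $\|G(\cdot,u)\|_{\mathcal A}$ is thus positive on the closed cube. By compactness, $\|G(\cdot,u)\|\le\Lambda\|G(\cdot,u)\|_{\mathcal A}$ there. Multiplying by $|u^\beta|$ proves the claim. □

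Recall the normalization $\langle p_z\rangle=1$. Let $\Lambda(z)\in[1,\infty]$ be the least constant such that $\|F\|\le\Lambda(z)\|F\|_{\mathcal A}$ for all $F$ in
$$V_{m-1}(z)\ \cup\ \{s\,p_z+s'p_{z'}:\ s,s'\in\mathbb R,\ z'\in\mathcal Z\}. \tag{7}$$
Its sublevel sets are closed jointly in the design and $z$, so it is measurable.

**Lemma 5 (Posterior stability).** *Let $\nu$ be a probability measure on $\mathcal Z$, and let $z_0\in\mathcal Z$ satisfy $\Lambda=\Lambda(z_0)<\infty$. Put*
$$S=\int|z-z_0|^m\,\nu(dz)+|\eta[p_\nu]-\hat\eta(x)|.$$
*Every minimizer in Eq. (3) satisfies $\|p_\nu-p_{\hat\nu}\|\lesssim\Lambda^{m+1}S$.*

*Proof.* Comparison with the pair $(z_0,\nu)$ gives $\int|z-\hat\zeta|^m\hat\nu(dz)\le S$ and $|\eta[p_\nu]-\eta[p_{\hat\nu}]|\le2S$. With $\lambda=\sum_ap_\nu(a)/\sum_ap_{\hat\nu}(a)\asymp1$, we obtain
$$\|p_\nu-\lambda p_{\hat\nu}\|_{\mathcal A}\lesssim S. \tag{8}$$

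We first show that the centers are close. The map $z\mapsto p_z$ is Lipschitz and $S\lesssim1$. Jensen's inequality and Eq. (8) therefore give $\|p_{z_0}-\lambda p_{\hat\zeta}\|_{\mathcal A}\lesssim S^{1/m}$, and hence
$$\|p_{z_0}-\lambda p_{\hat\zeta}\|\lesssim\Lambda S^{1/m}.$$
Applying $\langle\cdot\rangle$ gives the same bound for $|1-\lambda|$, and therefore for $\|p_{z_0}-p_{\hat\zeta}\|$. An injective immersion on a compact convex set has a Lipschitz inverse. Thus $|z_0-\hat\zeta|\lesssim\Lambda S^{1/m}$, and
$$\int|z-z_0|^m\,\hat\nu(dz)\lesssim\Lambda^mS.$$

Now expand $p_z$ at $z_0$ through order $m-1$ and integrate against $\nu-\lambda\hat\nu$. This gives
$$p_\nu-\lambda p_{\hat\nu}=F+O(\Lambda^mS),\qquad F\in V_{m-1}(z_0).$$
By Eq. (8), $\|F\|_{\mathcal A}\lesssim\Lambda^mS$, so $\|p_\nu-\lambda p_{\hat\nu}\|\lesssim\Lambda^{m+1}S$. Applying $\langle\cdot\rangle$ again gives the same bound for $|1-\lambda|$, which completes the proof. □

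*Proof of Theorem 2.* Apply Lemma 5 with $\nu$ equal to the conditional law of $Z$ given $X$, and with $z_0=Z$. Then $p_\nu=q_X$, which is bounded below. By Lemma 1,
$$\mathcal E_{\hat f}(X)\lesssim\Lambda(Z)^{2m+2}S^2. \tag{9}$$
Let $Z'$ be a conditionally independent copy of $Z$ given $X$. Jensen's inequality and Eq. (1) give
$$\mathbb ES^2\lesssim\mathbb E|Z-Z'|^{2m}+\varepsilon^2\lesssim\tau^{2m}+\varepsilon^2.$$

For (a), fix $z$ and restrict the coefficients in Eq. (7) to unit spheres. The two families then have at most $h(m-1)-1$ and $d+1$ parameters, respectively. Both numbers are less than $k$, so Lemma 4 gives $\Lambda(z)<\infty$ for almost every design. By Fubini's theorem, almost every design has $\Lambda(Z)<\infty$ almost surely. The law of $Z$ does not depend on $K$. Choose $\Lambda_0$ with $\mathbb P(\Lambda(Z)>\Lambda_0)\le\delta/2$, and apply Markov's inequality to $S^2$ in Eq. (9).

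For (b), treat $z$ as a further parameter. The second family in Eq. (7) then has $2d+1<k$ parameters. For the first, choose $h(m-1)$ derivatives that are independent at some point. By analyticity they form a basis of $V_{m-1}(z)$ for a dense set of $z$. Their combinations with unit coefficient vectors have $d+h(m-1)-1<k$ parameters. Lemma 4 gives a single norming constant for $V_{m-1}(z)$ on that dense set. For each fixed combination of all derivatives of order less than $m$, the inequality extends to every $z$ by continuity. Hence $\sup_z\Lambda(z)<\infty$, and we take expectations in Eq. (9). □

## D PROOF OF THE EXACT RATE FOR EXPONENTIAL FAMILIES

Let $R=\max_{\mathcal C}|\theta|$. Since $p_z/\langle p_z\rangle\gtrsim e^{-2R|z|}$, Lemma 1 and Jensen's inequality give
$$\mathcal E_f(x)\lesssim\ell_{f(x)}(q_x)^2\ \mathbb E[e^{2R|Z|}\mid X=x]. \tag{10}$$

The next lemma shows that every nonconstant analytic perturbation moves the median somewhere. This is what allows a lower bound for every design.

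**Lemma 6 (Sensitivity of the median).** *If $F$ is nonconstant and analytic near $\mathcal C$, then $\ell_{H(z)}(Fp_z)\ne0$ for some $z$.*

*Proof.* The support function of $\theta(\mathcal C)$ is differentiable almost everywhere, and $\theta$ is injective. So for almost every $v$, the function $v\cdot\theta$ has a unique maximizer $c_*$. Choose such a $v$ with $v\cdot\theta'\ne0$ at each of the finitely many zeros of $F'$ in $\mathcal C$.

Then $c_*$ is an endpoint or $F'(c_*)\ne0$. In either case, analyticity gives an interval $I$, a neighborhood of $c_*$ relative to $\mathcal C$, on which $F$ is strictly monotone and $|F(c)-F(c')|\ge b|c-c'|^n$ for some integer $n$.

Take $z=sv$ with $s\to\infty$. Since $v\cdot\theta$ is Lipschitz, $\langle p_z\rangle\gtrsim s^{-1}e^{s\,v\cdot\theta(c_*)}$. The posterior density is therefore $O(s)$, and its mass outside $I$ is $O(se^{-bs})$. For large $s$ we have $H(z)\in I$. Also, with posterior probability at least $1/2$, both $C\in I$ and $|C-H(z)|\ge b/s$. Now
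$$\ell_{H(z)}(Fp_z)/\langle p_z\rangle=\mathbb E\big[\operatorname{sign}(C-H(z))\,\big(F(C)-F(H(z))\big)\mid Z=z\big].$$
The integrand has constant sign on $I$. The absolute value is thus at least $bs^{-n}-O(se^{-bs})$, which is positive for large $s$. □

*Proof of Theorem 3.* **Lower bounds.** Let $m=m(\mathcal A)\ge1$. Among polynomials of degree at most $m$, fix a linear complement of those that vanish on $\theta(\mathcal C)$. Let $\mathcal S$ be the set of unit vectors $\omega$ in this complement for which $\omega\circ\theta$ has a zero in $\mathcal C$. This set is compact, and each such $\omega\circ\theta$ is nonconstant.

By Lemma 6, continuity and compactness, there are finitely many closed balls and one $b>0$ with the following property. For each $\omega\in\mathcal S$, the bound $|\ell_{H(y)}((\omega\circ\theta)p_y)|\ge b$ holds throughout one of the balls.

Choose $\omega\in\mathcal S$ with $\omega\circ\theta=0$ on $\mathcal A$, and use its coefficients in Lemma 3. Then
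$$F_y(c)=\omega(\theta(c))\,p_y(c)\int e^{\theta(c)\cdot\xi}\varphi_\tau(\xi)\,d\xi.$$
This vanishes on $\mathcal A$ and equals $(\omega\circ\theta)p_y+O(\tau)$. Hence $\mathcal M_b(\mathcal A,\tau)\ge b\tau^{2m}$ for $\tau\le\tau_0$, where $b$ and $\tau_0$ depend on the design only through $m$. Since $m\le m(k)$, this also gives the lower bound for the infimum over designs.

If $m=1$, then $v\cdot\theta$ is constant on $\mathcal A$ for some $v\ne0$. By Lemma 6 and Eq. (5), $\partial_vH(y_0)\ne0$ for some $y_0$. For a small fixed $s$, we thus have $|H(y+sv)-H(y)|\ge b$ near $y_0$, while $p_{y+sv}$ is a constant multiple of $p_y$ on $\mathcal A$. Lemma 2, with suitably weighted point masses at $y$ and $y+sv$, gives $\mathcal M_b(\mathcal A,0)>0$.

**Upper bound.** Let $m\ge2$. The function $B(z)=\log\langle p_z\rangle$ is $R$-Lipschitz. Fix $x$, and write $T=T(x)$, $\xi=Z-T$ and
$$Y_c=\theta(c)\cdot\xi-B(Z)+B(T),\qquad M_c(s)=\mathbb E[e^{sY_c}\mid X=x].$$
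Then $|Y_c|\le2R|\xi|$ and
$$\log q_x(c)+\psi(c)=\theta(c)\cdot T-B(T)+\log M_c(1). \tag{11}$$

Put $N(x)=\max\{1,\log\mathbb E[e^{|\xi|/\tau}\mid X=x]\}$ and $s_0=1/(8R\tau N(x))$. For complex $|s|\le s_0$, Jensen's inequality gives
$$|M_c(s)-1|\le\mathbb E[e^{|\xi|/(4\tau N(x))}\mid X=x]-1\le e^{1/4}-1.$$
So $\log M_c$ is holomorphic and bounded by $1$ on this disc. If $s_0\ge2$, Cauchy's estimate bounds the sum of its Taylor terms of order at least $m$, evaluated at $s=1$, by $2s_0^{-m}$.

The term of order $j$ is a multiple of the $j$th conditional cumulant of $Y_c$. This is a polynomial in $\theta(c)$ of degree at most $j$. Since $m\ge2$, the affine term in Eq. (11) also belongs to $W_{m-1}$. Hence $\log q_x+\psi$ is within $O((\tau N(x))^m)$ of $W_{m-1}$ in the supremum norm.

The weights in Eq. (4) are bounded and reproduce $W_{m-1}$, which contains the constants. With $\epsilon(x)=\max_a|\log\hat\eta_a(x)-\log\eta_a(x)|$, it follows that $\log\hat q_x-\log q_x$ is a constant plus $O((\tau N(x))^m+\epsilon(x))$. Lemma 1 then gives
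$$|\ell_{\hat f(x)}(q_x)|\lesssim(\tau N(x))^m+\epsilon(x).$$
This bound is trivial when $s_0<2$ or $\epsilon(x)>1$, since its left side is at most $1$.

By Eq. (1), each moment of $N(X)$ is bounded uniformly in $K$ and $\tau$. Eq. (10) and the Cauchy–Schwarz inequality give the stated risk bound. For $k\ge d+1$, any design with $m(\mathcal A)=m(k)$ gives the upper bound for the infimum over designs. □

## E PROOF OF THE LEADING CONSTANT AND THE OPTIMAL DESIGN

Here $d=1$. Put $\Gamma(z)=\ell_{H(z)}(\Omega p_z)/(2D(z))$, so that
$$J(\mathcal A)=\int D(z)\Gamma(z)^2\mu(z)\,dz.$$
This is positive by Lemma 6 and finite by the exponential moment assumption.

**Lemma 7 (Expansion of consistent posteriors).** *Let $\chi,\tilde\chi$ be probability measures on $[-3,3]$, and let*
$$g=\int p_{y+\tau\xi}\,\chi(d\xi),\qquad\tilde g=\int p_{\tilde y+\tau\xi}\,\tilde\chi(d\xi).$$
*Suppose $g/\tilde g$ is constant on $\mathcal A$, and put $\delta_j=\kappa_j(\chi)-\kappa_j(\tilde\chi)$. Uniformly over these choices, $\delta_j=O(\tau)$ for $2\le j<k$, and*
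$$\log(g/\tilde g)=\text{constant}+\frac{\delta_k\tau^k}{k!}\,\Omega+O(\tau^{k+1}). \tag{12}$$
*Uniformly for $y$ in a compact set,*
$$\operatorname{med}g-\operatorname{med}\tilde g=\frac{\delta_k\tau^k}{k!}\,\Gamma(y)+o(\tau^k). \tag{13}$$

*Proof.* The cumulant expansion gives
$$\log(g/\tilde g)=(y-\tilde y)\theta+\sum_{j=1}^k\frac{\delta_j\tau^j\theta^j}{j!}+O(\tau^{k+1}).$$
Subtract $\delta_k\tau^k\Omega/k!$ and the value of the left side on $\mathcal A$. The remaining polynomial in $\theta$ has degree less than $k$ and is $O(\tau^{k+1})$ at $k$ fixed distinct points. Its coefficients are therefore $O(\tau^{k+1})$. This proves Eq. (12), and gives $\delta_j\tau^j=O(\tau^k)$ for $2\le j<k$.

At $t=\operatorname{med}\tilde g$, Eq. (12) yields
$$\ell_t(g)=\frac{\delta_k\tau^k}{k!}\,\ell_t(\Omega g)+O(\tau^{k+1}).$$
Since $g=p_y+O(\tau)$, both medians tend to $H(y)$. Lemma 1 gives $\ell_t(g)=(2D(y)+o(1))(\operatorname{med}g-t)$, which proves Eq. (13). □

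Lemma 1 also gives, locally uniformly in $y$ and for $t\to H(y)$,
$$r(g,t)=(D(y)+o(1))\,(t-\operatorname{med}g)^2. \tag{14}$$

*Proof of Theorem 4.* **Upper bound.** Given $x$, consider all functions $\tilde g=\int p_{\tilde y+\tau\xi}\,\tilde\chi(d\xi)$ with $\tilde y\in\mathbb R$, with $\tilde\chi$ a probability measure on $[-1,1]$, and with $\eta[\tilde g]=\eta(x)$. Let $f(x)$ be the midpoint between the infimum and supremum of their medians. This rule is Borel, because the parameter space is $\sigma$-compact and all the maps involved are continuous.

For $K\in\mathfrak K_b(\tau)$, the true $q_x$ is proportional to one such function $g$, centered at $y=T(x)$. By Lemma 7, any two admissible measures have cumulants of orders $2,\dots,k-1$ within $O(\tau)$ of each other. By weak compactness, their $k$th cumulants differ by at most $2\gamma_k+o(1)$. Comparing each of them with $g$ in Eq. (13) gives
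$$|f(x)-\operatorname{med}g|\le\frac{\gamma_k\tau^k}{k!}|\Gamma(y)|+o(\tau^k).$$
By Eq. (14), uniformly in $K$ and for bounded $y$,
$$\tau^{-2k}\mathcal E_f(x)\le\Big(\frac{\gamma_k}{k!}\Big)^2\frac{D(y)\Gamma(y)^2}{\langle p_y\rangle}+o(1).$$

For arbitrary $y$, Eq. (12) gives $|\ell_t(q_x)|\lesssim\tau^k$ at every admissible median $t$. By monotonicity in $t$, the same holds at $f(x)$. Eq. (10) and $|T(X)-Z|\le\tau$ then give $\tau^{-2k}\mathcal E_f(X)\lesssim e^{2R|Z|}$. The variable $Z$ has the fixed density $\langle p_z\rangle\mu(z)$. Splitting the expectation into bounded and large values of $|Z|$ proves the upper bound.

**Lower bound.** Take a maximizing pair $\chi^\pm$ in the definition of $\gamma_k$, and translate one measure so that the means agree. Their moments of order less than $k$ now agree, and their $k$th moments differ by $2\gamma_k$. Each is supported in an interval of length $2$ inside $[-3,3]$.

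The two intervals overlap in a nondegenerate interval. Otherwise the common mean would be an endpoint of both, and the measures would be the same point mass. Let $u$ be the uniform law on the overlap. Fix $\epsilon\in(0,1)$ and put $\chi_\epsilon^\pm=(1-\epsilon)\chi^\pm+\epsilon u$.

We correct this pair so that it matches exactly on $\mathcal A$. Rescaled divided differences give a basis of $\operatorname{span}\{e^{\tau\theta(a)\xi}:a\in\mathcal A\}$ of the form
$$e_{j,\tau}(\xi)=\xi^j+O(\tau),\qquad0\le j<k.$$
We seek a polynomial $v_\tau$ of degree less than $k$ such that
$$\int e_{j,\tau}\,v_\tau\,du=\int e_{j,\tau}\,d(\chi_\epsilon^--\chi_\epsilon^+),\qquad0\le j<k.$$
The right sides are $O(\tau)$, and the coefficient matrix tends to the invertible Gram matrix of the monomials in $L^2(u)$. A solution therefore exists with $v_\tau=O(\tau)$. For small $\tau$, the measure $\chi^+_\epsilon+v_\tau u$ is nonnegative and has mass $1+O(\tau)$.

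Let $U=[-L,L]$. Define $\nu_y^+$ and $\nu_y^-$ as $(1-\epsilon)\mu(y)/2$ times the images of $\chi_\epsilon^++v_\tau u$ and $\chi_\epsilon^-$ under $\xi\mapsto y+\tau\xi$. Condition 2 of Lemma 2 holds by construction. Condition 1 holds for small $\tau$, because $\mu$ is continuous and positive.

After normalization, the $k$th cumulants of the two measures on $[-3,3]$ differ by $2(1-\epsilon)\gamma_k+o(1)$. By Eq. (13), the medians differ by
$$2(1-\epsilon)\frac{\gamma_k\tau^k}{k!}\Gamma(y)+o(\tau^k).$$
The minimum in Eq. (6) is attained between the medians. Eq. (14) therefore gives
$$\liminf_{\tau\to0}\tau^{-2k}\mathcal M_b(\mathcal A,\tau)\ge(1-\epsilon)^3\Big(\frac{\gamma_k}{k!}\Big)^2\int_{-L}^LD\,\Gamma^2\mu\,dy.$$
Let $\epsilon\to0$ and $L\to\infty$. □

*Proof of Corollary 1.* Here $\theta(c)=c/\sigma^2$, so $\Omega=\sigma^{-2k}\omega_{\mathcal A}$. Put
$$G(z)=\mathbb E\big[\operatorname{sign}(C-H(z))\big(\omega_{\mathcal A}(C)-\omega_{\mathcal A}(H(z))\big)\mid Z=z\big].$$
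Then $J=\sigma^{-4k}\,\mathbb E[G(Z)^2/(4\pi(H(Z)\mid Z))]$.

The posterior is $\mathcal N(z,\sigma^2)$ truncated to $[-1,1]$. It is log-concave with variance at most $\sigma^2$. Hence $|G(z)|\lesssim\sigma$, and its density at the median is $\gtrsim1/\sigma$, uniformly in $z$ and the design.

On compact subsets of $(-1,1)$, the posterior of $(C-z)/\sigma$ tends to the standard normal law, in density and in all moments. There, $G(z)/\sigma\to2n_0\omega_{\mathcal A}'(z)$ and $\sigma\pi(H(z)\mid z)\to n_0$ uniformly. The law of $Z$ tends to the uniform law, which gives the stated limit. The convergence is uniform over designs, because the coefficients of $\omega_{\mathcal A}$ are bounded.

The polynomial $\omega_{\mathcal A}'/k$ is monic of degree $k-1$, so its $L^2$ norm is smallest when it is proportional to $\mathsf P_{k-1}$. Legendre's equation,
$$\big((1-c^2)\mathsf P_{k-1}'\big)'=-k(k-1)\mathsf P_{k-1},$$
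shows that the Gauss–Lobatto design attains this minimum. Comparison with the monic Chebyshev polynomial, whose supremum norm is $2^{2-k}$, bounds the minimum of $\int(\omega_{\mathcal A}')^2$ by $32k^24^{-k}$.

Coverage is minimized by the midpoints $a_i=-1+(2i-1)/k$. For this design, concavity of the logarithm gives
$$\omega_{\mathcal A}(1)=\prod_{i=1}^k\frac{2i-1}{k}\ge(2/e)^k.$$
The Cauchy–Schwarz inequality on $[1-1/k,1]$ then gives $\int(\omega_{\mathcal A}')^2\ge k(2/e)^{2k}$. The ratio of the two bounds is $(4/e)^{2k}/(32k)$. □
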